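# Critical Slopes and the Complexity of B-Stationarity for Difference-of-Convex Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of coming close to an ε-B-stationary point when the losses and the constraint are compositions of difference-of-convex (DC) functions with smooth mappings. The convex pieces are Lipschitz and otherwise arbitrary. The cost is governed by the *critical slopes*: the gradients of the subtracted function that certify approximate criticality.

For unconstrained problems whose critical slopes lie in a known convex body $C$, we determine the oracle complexity for every $C$. Up to polynomial factors and a constant rescaling of ε, it is the number of half-spaces needed to approximate the worst convex subset of $C$ within ε.

For constrained problems under a uniform Slater condition, we give an online algorithm that needs only a Gaussian small-ball bound on the critical slopes. For unconstrained problems whose subtracted part has gradients of Gaussian width at most $W$, it attains the optimal complexity $\exp((1+o(1))W^2/2\varepsilon^2)$. On that class, with $W$ fixed, window $w$ and a large budget of $K\ge w$ oracle calls per round, the minimax local regret per round has order $1/w^2+W^2/\log K$.

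**Keywords:** non-convex and non-smooth optimization, online optimization, oracle complexity

## 1 Introduction

Many non-smooth models in learning and operations research have the form $x\mapsto f(\theta(x))-g(\theta(x))$, with $f,g$ convex and $\theta$ smooth. Ji, Pang and Xu (2026) call these CDCS functions. For CDCS losses under a CDCS constraint, they obtain local regret $O(T/w^2)$ by solving convex subproblems.

Their result has two restrictions. The subtracted functions must be differentiable. Also, regret is measured by the residual of a subproblem, which controls stationarity quantitatively only under further regularity.

The solution concept sought in this area since Pang, Razaviyayn and Alvarado (2017) is B-stationarity, meaning that no tangent direction decreases the objective to first order. We ask what it costs to approach such a point once both restrictions are removed.

A DC method replaces $g$ by an affine minorant and solves a convex program. It stalls when the slope of the minorant is also an approximate subgradient of the convex part. We call such a slope *critical*. We show that only these slopes need to be controlled. They can form a small set even when $f$ and $g$ both have very large sets of subgradients.

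### 1.1 Contributions

1. **An exact characterization.** For unconstrained problems whose critical slopes lie in a known convex body $C$, Theorem 1 gives upper and lower oracle bounds in terms of a polyhedral approximation number of $C$. They match for every $C$, up to a constant rescaling of ε and factors polynomial in the dimension and in the inverse tolerance and inradius. Neither covering numbers nor Gaussian width can replace this invariant.

2. **A finite-time guarantee with CDCS constraints.** Under a uniform Slater condition, Theorem 2 bounds a local regret defined directly by B-stationarity. The algorithm keeps its iterates feasible and solves one convex program per iteration. By Proposition 1, its cost is polynomial when the convex and subtracted parts share boundedly many directions and are otherwise transversal. For fixed accuracy, the cost is polynomial whenever the outer functions on *either* side have boundedly many arguments.

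3. **The optimal exponent and minimax regret.** For unconstrained problems of bounded Gaussian width, Theorem 3 shows that this algorithm has the optimal exponent, including its leading constant. It also gives the trade-off between local regret and computation.

### 1.2 Organization

Section 2 describes the setting and the algorithm. Section 3 proves the three theorems, and Section 4 concludes. The appendix contains the remaining proofs.

### 1.3 Related work

**Online learning.** Hazan, Singh and Zhang (2017) introduced time-smoothed local regret and proved that $T/w^2$ is its optimal order for smooth losses. Hallak, Mertikopoulos and Cevher (2021), Hallak (2026) and Ji et al. (2026) treat composite problems through proximal residuals. We use the cushioned subproblem of Ji et al., with a different linearization point.

**Offline non-convex non-smooth optimization.** Pang et al. (2017) enumerate the nearly active pieces of a finite maximum. An average of $w$ two-piece maxima can have $2^w$ such pieces. Feng and Yuan (2026) instead linearize at a random nearby point, an idea we adopt. Le Thi, Huynh and Pham Dinh (2026) and Greenstein and Hallak (2026a) allow a general convex $g$. The directional-stationarity guarantees in these four papers are asymptotic.

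Finite-time results are known for convex compositions (Drusvyatskiy and Paquette 2019) and for a residual restricted to long feasible steps (Greenstein and Hallak 2026b). They are also known for the weaker Goldstein notion (Zhang et al. 2020, Kornowski 2026).

Kornowski and Shamir (2022) prove that approaching stationary points of general Lipschitz functions is intractable. Our hard instances use their device of a hidden descent cone. Tian and So (2025) prove hardness of testing stationarity. Polyhedral approximation is a familiar tool in *global* DC optimization; see Pirani (2026) for recent complexity bounds. We are not aware of an earlier complexity bound in terms of critical slopes.

## 2 Setting

### 2.1 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball, $h_D$ the support function of a set $D$, and $\mathcal T_{\mathcal X}(y)$ the Bouligand tangent cone. The vector $Z$ is standard Gaussian. The Gaussian width of $S$ is $\operatorname{gw}(S)=\mathbb E\sup_{v\in S}|\langle v,Z\rangle|$. We use three known facts.

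- **(F1)** If $E,E'$ are closed, convex and symmetric about the origin, then $\Pr[Z\in E\cap E']\ge\Pr[Z\in E]\Pr[Z\in E']$ (Royen 2014).
- **(F2)** If $E=-E$, then $\Pr[Z\in a+E]\ge e^{-\|a\|^2/2}\Pr[Z\in E]$. This is the Cameron–Martin shift inequality.
- **(F3)** If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $0\le\nu<1$, then $\Pr[\langle e,z\rangle>\nu\|z\|]\le(1-\nu^2)^{(n-1)/2}$ for every $z$.

### 2.2 The cost functions and the feasible region

In round $t$, the learner plays $x_t\in\mathcal X$ and then observes $\ell_t$, where
$$\ell_t=(f_t-g_t)\circ\theta_t,\qquad \mathcal X=\{x\in\mathbb R^n:c(x)\le0\},\qquad c=(\phi-\psi)\circ\zeta .$$
The adversary is oblivious. The time-smoothed loss is $\Phi_t=\frac1w\sum_{j=t-w+1}^t\ell_j$, with $\ell_j=0$ for $j\le0$. An *offline* problem is a single loss with $w=1$.

**Assumption 1.** The functions $f_t,g_t,\phi,\psi$ are convex, with Lipschitz constants $L_f,L_g,L_\phi,L_\psi$. On $\mathbb R^n$, the Jacobians of $\theta_t,\zeta$ are bounded by $L_\theta,L_\zeta$ and have Lipschitz constants $\beta_\theta,\beta_\zeta$. A point $x_1\in\mathcal X$ is given with $\ell_t(x_1)-\inf_{\mathcal X}\ell_t\le M$ for all $t$.

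Fix positive constants
$$L\ge\max\{(L_f+L_g)L_\theta,(L_\phi+L_\psi)L_\zeta\},\qquad \beta\ge\max\{(L_f+L_g)\beta_\theta,(L_\phi+L_\psi)\beta_\zeta\}.$$

**Assumption 2 (uniform Slater condition).** There are $\gamma,c_0>0$ such that, whenever $-c_0<c(y)\le0$, some unit vector $d$ has $c'(y;d)<-\gamma$.

For an accuracy $0<\varepsilon\le L$, put $\bar\varepsilon=\varepsilon/(1+L/\gamma)$. When $\mathcal X=\mathbb R^n$, we omit the constraint from all formulas, put $\bar\varepsilon=\varepsilon$ and $c_0/\gamma=\infty$, and fix the multiplier $\lambda$ below at $0$.

### 2.3 Local regret

The *descent rate* of a function $F$ at $y\in\mathcal X$ is
$$|\nabla F|(y)=\max\{-F'(y;d):d\in\mathcal T_{\mathcal X}(y),\ \|d\|\le1\}.$$
It vanishes exactly at B-stationary points, and it does not depend on a DC decomposition. For a fixed $\delta>0$, define
$$\mathcal S_t(x)=\inf\{|\nabla\Phi_t|(y):y\in\mathcal X,\ \|y-x\|\le\delta\},\qquad \mathsf{Regret}_T=\sum_{t=1}^T\mathcal S_t(x_t)^2 .$$
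Note that $\mathcal S_t\le L$. We omit $t$ for offline problems.

### 2.4 The algorithm

Fix $t$ and $x\in\mathcal X$. With sums taken over the current window, define the convex models
$$\begin{aligned}
A_0(d)&=\tfrac1w\textstyle\sum_j\big[f_j(\theta_j(x)+J\theta_j(x)d)-f_j(\theta_j(x))\big]+\tfrac\beta2\|d\|^2,\\
B_0(d)&=\tfrac1w\textstyle\sum_j\big[g_j(\theta_j(x)+J\theta_j(x)d)-g_j(\theta_j(x))\big],\\
A_1(d)&=\phi(\zeta(x)+J\zeta(x)d)-\psi(\zeta(x))+\tfrac\beta2\|d\|^2,\\
B_1(d)&=\psi(\zeta(x)+J\zeta(x)d)-\psi(\zeta(x)).
\end{aligned}$$
For $\lambda\in[0,1]$, put $A_\lambda=(1-\lambda)A_0+\lambda A_1$, and define $B_\lambda$ likewise. Each $B_\lambda$ is $L$-Lipschitz and vanishes at $0$. Writing $\Delta_0(d)=\Phi_t(x+d)-\Phi_t(x)$ and $\Delta_1(d)=c(x+d)$, Taylor's theorem gives
$$\Delta_i(d)\le A_i(d)-B_i(d)\le\Delta_i(d)+\beta\|d\|^2,\qquad i=0,1.\tag{1}$$

An *anchor* is a point $p$ at which $B_0$ and $B_1$ are differentiable. Almost every point is an anchor. Let
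$$B_\lambda^p(d)=B_\lambda(p)+\langle\nabla B_\lambda(p),d-p\rangle .$$
To *probe* $x$ with anchor $p$ is to solve the convex program
$$\min_d\{A_0(d)-B_0^p(d):\ A_1(d)-B_1^p(d)\le0\}.\tag{2}$$
The *gain* is minus the optimal value, and is $-\infty$ if (2) is infeasible. Since $B_i^p\le B_i$, inequality (1) shows that the solution $d$ satisfies $x+d\in\mathcal X$ and lowers $\Phi_t$ by at least the gain.

**Algorithm 1.** The inputs are $x_1$, $w$, an iteration count $K$ and a scale $\sigma$. In round $t$:

1. Play $x_t$ and observe $\ell_t$. Let $z^1$ be whichever of $x_1,x_t$ has the smaller value of $\Phi_t$.
2. For $k=1,\dots,K$, probe $z^k$ with a fresh anchor $\sigma Z$. If the gain is positive, put $z^{k+1}=z^k+d$. Otherwise put $z^{k+1}=z^k$.
3. Draw $x_{t+1}$ uniformly from $z^1,\dots,z^K$.

**Definition 1.** Let $\eta\in(0,\infty]$. A vector $v$ is an *η-critical slope* at $x$ if, for some $\lambda$ and some anchor $p$, we have $v=\nabla B_\lambda(p)$ and
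$$\min\{A_\lambda(d),B_\lambda(d)\}\ge\langle v,d\rangle-\eta\quad\text{for all }d.$$
The set of these vectors is $\Lambda_\eta(x)$.

Without constraints, these are the gradients of $B_0$ that are η-subgradients of both $A_0$ and $B_0$ at the origin. The set $\Lambda_\infty(x)$ then consists of all gradients of $B_0$.

## 3 Analysis

### 3.1 Descent and failed probes

Our first lemma finds a better point near any non-stationary one. It is a standard Ekeland-type argument, proved in the appendix.

**Lemma 1.** Let $x\in\mathcal X$ and $r>0$.

(i) Let $F$ be Lipschitz and directionally differentiable, with $|\nabla F|>\varepsilon$ on $\mathcal X\cap(x+r\mathbb B)$. Then some $y\in\mathcal X$ has $\|y-x\|=r$ and $F(y)\le F(x)-\varepsilon r$.

(ii) Suppose Assumptions 1 and 2 hold, $\mathcal S_t(x)>\varepsilon$ and $r\le\min\{\delta,c_0/\gamma\}$. Then some $u$ with $\|u\|\le(1+\varepsilon/L)r$ satisfies
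$$A_\lambda(u)-B_\lambda(u)\le-\bar\varepsilon r+\beta\|u\|^2\quad\text{for all }\lambda.$$
Without constraints, we may take $\|u\|=r$.

The second lemma explains why only critical slopes matter.

**Lemma 2.** Suppose a probe with anchor $p$ has gain less than $\tau>0$, and $\tau+2L\|p\|\le\eta$. Then, for some $\lambda$,
$$B_\lambda^p\le A_\lambda+\tau\ \text{ on }\mathbb R^n\qquad\text{and}\qquad\nabla B_\lambda(p)\in\Lambda_\eta(x).$$

*Proof.* The convex functions $A_0-B_0^p+\tau$ and $A_1-B_1^p$ are nowhere both negative. By the convex theorem of the alternative, some convex combination of them is nonnegative everywhere. This gives the first claim.

Let $v=\nabla B_\lambda(p)$. Then $B_\lambda^p(d)\ge\langle v,d\rangle-2L\|p\|$. Both $A_\lambda$ and $B_\lambda$ are at least $B_\lambda^p-\tau$, so $v\in\Lambda_\eta(x)$. ∎

### 3.2 The exact oracle complexity

To compare upper and lower bounds, we fix an oracle. Let $F$ be the function
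$$y\mapsto\tfrac1w\textstyle\sum_jf_j\big(\theta_j(x)+J\theta_j(x)(y-x)\big),$$
or the same function with $g_j$ in place of $f_j$. A *call* specifies $x$, one of these two functions, and a closed proper strongly convex function $\Psi$, possibly extended-valued. It returns the minimizer $y$ of $F+\Psi$, the value $F(y)$, and some $v\in\partial F(y)$ with $-v\in\partial\Psi(y)$.

This oracle includes values, subgradients and proximal steps. An unconstrained probe takes a constant number of calls.

A problem is *normalized* if $\mathcal X=\mathbb R^n$, $x_1=0$ and $(L,\beta,M,\delta)=(3,1,2,\frac18)$. For a class of offline problems, $\operatorname{Comp}_\varepsilon$ is the least number of calls with which a randomized algorithm finds $x$ with $\mathcal S(x)\le\varepsilon$, with probability at least $\frac12$ on every instance.

**Definition 2.** For a compact convex set $C$, let $\mathsf N(C,\varepsilon)$ be the least $N$ with the following property. For every nonempty compact convex $D\subseteq C$, some intersection $P$ of at most $N$ closed half-spaces satisfies $D\subseteq P\subseteq D+\varepsilon\mathbb B$.

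**Theorem 1.** Let $C\subseteq\mathbb B\subset\mathbb R^n$ be a compact convex set containing a ball of radius $\rho>0$. Let $0<\varepsilon\le\frac18$ and $0<\eta\le\varepsilon^2/4$. Let $\mathcal D(C)$ be the class of normalized offline problems with $\Lambda_\eta(x)\subseteq C$ whenever $\mathcal S(x)>\varepsilon$. Then
$$\frac{\mathsf N(C,5\varepsilon)-1}{2n\log(20/(\rho\varepsilon^2))}-1\ \le\ \operatorname{Comp}_\varepsilon(\mathcal D(C))\ \le\ \operatorname{poly}(n,1/\rho,1/\eta)\,\mathsf N(C,\varepsilon/12).$$
The lower bound holds even if $\theta$ is the identity and $f$ is known.

**Example 1.** Let $C$ be a centered cube or ball of diameter $\varepsilon/12$. Both sets are covered by one ε-ball, and both have Gaussian width of order $\varepsilon\sqrt n$. For the cube, taking $P=C$ gives $\mathsf N(C,\varepsilon/12)\le2n$, so the complexity is polynomial. For the ball, (F3) gives $\mathsf N(C,5\varepsilon)\ge e^{\Omega(n)}$, so it is exponential.

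*Proof of the upper bound.* Put
$$\xi=\varepsilon/12,\qquad \rho'=\min\{\rho,\xi\},\qquad r=\frac{\eta\rho'}{10L^2},\qquad \tau=\xi r.$$
Then $r\le\delta$ and $\beta r^2\le\tau$. At the current point $x$, write $A=A_0$ and $B=B_0$, and define
$$\chi(v)=\max_{\|d\|\le r}\{\langle v,d\rangle-A(d)\}.$$
This function is convex, nonnegative and $r$-Lipschitz. A constant number of calls gives its value and a maximizer. The next lemma, proved in the appendix, learns its sublevel sets inside $C$.

**Lemma 3.** For each $s$, an expected $\operatorname{poly}(n,1/\xi)\,\mathsf N(C,\xi)$ evaluations of $\chi$ suffice to find a compact convex set $D_s$ with
$$C\cap\{\chi\le s+2\tau\}\subseteq D_s\subseteq C\cap\{\chi\le s+6\tau\}.$$

The algorithm performs the following steps for each multiple $s$ of $\tau$ in $[0,2Lr+\tau]$.

First it computes $D_s$. If $a$ is the center of the given ball in $C$, then $D_s+\rho'\mathbb B\subseteq2C-a$. By scaling, some intersection of at most $\mathsf N(C,\xi)$ half-spaces lies between $D_s+\rho'\mathbb B$ and $D_s+3\xi\mathbb B$. The algorithm takes their outer unit normals. If $D_s$ is empty, it takes one arbitrary unit vector.

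Put $\Theta=4Lr/\rho'$ and $\Delta=\tau/(4L)$. For each chosen vector $e$ and each $j=0,\dots,\lceil\Theta/\Delta\rceil$, the algorithm probes with an anchor drawn uniformly from $j\Delta e+\Delta\mathbb B$. All these anchors satisfy
$$\tau+2L\|p\|\le2\tau+8L^2r/\rho'\le\eta .$$

If some probe gains at least $\tau$, the algorithm moves and starts again. Otherwise it outputs $x$. There are at most $M/\tau$ moves, so the expected number of calls has the stated form. Markov's inequality converts this into a fixed budget.

It remains to show that the output has $\mathcal S(x)\le\varepsilon$. Suppose instead that $\mathcal S(x)>\varepsilon$ and every probe gains less than $\tau$.

By Lemma 1, some $u$ with $\|u\|=r$ has $A(u)-B(u)\le-11\tau$. Choose $b\in\partial B(u)$. The number $\langle b,u\rangle-B(u)$ lies in $[0,2Lr]$. Round it up to a multiple $s$ of $\tau$. Then
$$B\ge\langle b,\cdot\rangle-s\qquad\text{and}\qquad\chi(b)\ge s+10\tau .$$
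Since $\chi$ is $r$-Lipschitz, $\operatorname{dist}(b,D_s)\ge4\xi$. Hence one of the chosen vectors $e$ satisfies
$$\langle b-v,e\rangle>\rho'\quad\text{for all }v\in D_s.\tag{3}$$

Let $\alpha\in[0,\Theta]$. Some anchor $p$ lies within $2\Delta$ of $\alpha e$, so $B(\alpha e)\le B^p(\alpha e)+\tau$. By Lemma 2, the slope $v=\nabla B(p)$ lies in $C$, and $B^p\le A+\tau$. The latter inequality implies $B^p(0)\le\tau-\chi(v)$. Therefore
$$\alpha\langle b,e\rangle-s\le B(\alpha e)\le\alpha\langle v,e\rangle-\chi(v)+2\tau .$$
We have shown that
$$\min_{\alpha\in[0,\Theta]}\ \max_{v\in C}\ \{\alpha\langle v-b,e\rangle-\chi(v)\}\ge-s-2\tau .$$

The expression is affine in $\alpha$ and concave in $v$. By the minimax theorem, a single $v\in C$ satisfies the inequality for all $\alpha$. At $\alpha=0$ we get $\chi(v)\le s+2\tau$, so $v\in D_s$. At $\alpha=\Theta$ we get
$$\langle b-v,e\rangle\le(s+2\tau)/\Theta\le3Lr/\Theta<\rho'.$$
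This contradicts (3). ∎

*Proof of the lower bound.* Let $N=\mathsf N(C,5\varepsilon)\ge2$, and let $D_0\subseteq C$ be a set that needs $N$ half-spaces at accuracy $5\varepsilon$. Then $D=C\cap(D_0+\varepsilon\mathbb B)$ needs at least $N$ at accuracy $4\varepsilon$. Shrinking $C$ toward a point of $D_0$ shows that $D$ contains a ball of radius $\rho\varepsilon/2$.

*Step 1: a slope that is hard to separate from $D$.* Let $Y$ be a $(\rho\varepsilon^2/6)$-net of the shell $\{b:\operatorname{dist}(b,D)=3\varepsilon\}$, with $|Y|\le(20/(\rho\varepsilon^2))^n$.

Suppose a convex set $P\supseteq D$ contains a point $z$ at distance $4\varepsilon$ from $D$. The segment from $z$ to the center of the ball in $D$ has length at most $3$. It meets the shell at distance at least $\varepsilon$ from $z$. So $P$ contains a ball of radius $\rho\varepsilon^2/6$ around a point of the shell, and hence a point of $Y$.

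Say that $y$ *exposes* $b$ if $\langle b,y\rangle>h_D(y)$. By the previous paragraph, at least $N$ vectors are needed to expose all of $Y$. Put $\pi=\log|Y|/(N-1)$. Then there is a nonempty $Y'\subseteq Y$ of which no vector exposes more than a fraction $\pi$. Otherwise $N-1$ greedy choices would expose all of $Y$. Draw $b$ uniformly from $Y'$.

*Step 2: the instance.* Define
$$\Pi(y)=\tfrac32\varepsilon\|y\|+2\varepsilon(\|y\|-1/\varepsilon)_+,\qquad \mu(y)=\langle b,y\rangle-h_D(y),$$
$$f=h_D+\Pi,\qquad g=\max\{h_D,\langle b,\cdot\rangle\}.$$
Then $\Phi=f-g=\Pi-\mu_+$. Also put $F=f-\langle b,\cdot\rangle=\Pi-\mu$.

The function $\mu$ is concave, positively homogeneous and $3$-Lipschitz. It satisfies $\mu\le3\varepsilon\|\cdot\|$, with equality at some unit vector $e$. Thus $\Phi\ge-\frac32$. Since also $L_f+L_g\le3$, the problem is normalized.

We claim that both $\Phi$ and $F$ have descent rate at least $\varepsilon(\frac32-\mu_+(y))$ at every $y$.

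- If $\|y\|\ge1/\varepsilon$, use the direction $-y/\|y\|$.
- If $\|y\|<1/\varepsilon$, then $\mu$ grows at rate at least $3\varepsilon$ along $e$, by superadditivity. This handles $F$, and it handles $\Phi$ when $\mu(y)\ge0$.
- If $\|y\|<1/\varepsilon$ and $\mu(y)<0$, use $-y/\|y\|$ for $\Phi$.

*Step 3: the instance belongs to $\mathcal D(C)$.* Every gradient of $g$ lies in $D\cup\{b\}$. So we need only show that $b\notin\Lambda_\eta(x)$ when $\mathcal S(x)>\varepsilon$.

At such an $x$, we have $|\nabla F|>\varepsilon$ on $x+\delta\mathbb B$. Where $\mu<\frac12$ this follows from Step 2, and elsewhere $F$ and $\Phi$ agree locally. Lemma 1(i) gives $d$ with $\|d\|=\varepsilon$ and $F(x+d)\le F(x)-\varepsilon^2$. Hence
$$A_0(d)-\langle b,d\rangle\le-\varepsilon^2/2<-\eta,$$
as required.

*Step 4: the calls.* Fix the algorithm's random bits and run it for $Q$ calls with $h_D$ in place of $g$. This run does not depend on $b$.

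Suppose a returned point $y$ does not expose $b$. Since $g\ge h_D$ with equality at $y$, the answer is also valid for $g$, and we let the oracle return it. If the output $x$ does not expose $b$, then $\mu\le\frac38$ on $x+\delta\mathbb B$. Step 2 then gives $\mathcal S(x)\ge9\varepsilon/8$.

The success probability is therefore at most $(Q+1)\pi$. This proves the lower bound. ∎

### 3.3 Local-regret guarantee

The algorithm of Theorem 1 needs to know $C$, and computing its polyhedra may be expensive. Algorithm 1 needs only a few scalar parameters, and it handles constraints.

**Assumption 3.** There are $\eta\in(0,\infty]$ and $\omega,H\ge0$ with the following property. Whenever $x\in\mathcal X$ and $\mathcal S_t(x)>\varepsilon$, some $v_0\in L\mathbb B$ satisfies
$$\Pr\Big[\sup_{v\in\Lambda_\eta(x)}|\langle v-v_0,Z\rangle|\le\omega\Big]\ge e^{-H}.$$

**Theorem 2.** Suppose Assumptions 1–3 hold. Put
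$$R=\frac{\omega}{\bar\varepsilon}+3,\qquad r=\min\Big\{\delta,\ \frac{c_0}\gamma,\ \frac{\bar\varepsilon}{5\beta R},\ \frac{\eta}{6L\sqrt n}\Big\},$$
$$\mathsf C=\frac{11ML^2R}{\bar\varepsilon^3r}\exp\Big(H+\tfrac12(1+\varepsilon/L)^2R^2\Big).$$
Algorithm 1 with $\sigma=r/R$ has feasible iterates and satisfies $\Pr[\mathcal S_t(x_{t+1})>\varepsilon]\le\mathsf C/K$ in every round. Consequently,
$$\mathbb E\,\mathsf{Regret}_T\le T\Big[\Big(\varepsilon+\frac{2L}w\Big)^2+\frac{L^2\mathsf C}K\Big].$$

The proof compares the anchor with a Gaussian centered at an unknown better point. Such an anchor is typically far from that point. However, the displacement matters only through its inner products with the critical slopes and with two fixed vectors.

*Proof.* Fix $x$ with $\mathcal S_t(x)>\varepsilon$, and put $\tau=\bar\varepsilon\sigma$. Take $u$ from Lemma 1, so that $\|u\|\le2r$. Choose $b_i\in\partial B_i(u)$ for $i=0,1$. Let $E$ be the symmetric convex set of all $z$ with
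$$\sup_{v\in\Lambda_\eta(x)}|\langle v-v_0,z\rangle|\le\omega,\qquad|\langle b_i-v_0,z\rangle|\le\bar\varepsilon\quad(i=0,1),\qquad\|z\|\le2\sqrt n .$$
Each of the two slabs has probability at least $0.35\,\bar\varepsilon/L$. The ball has probability at least $\frac34$. By (F1),
$$\Pr[Z\in E]\ge e^{-H}\bar\varepsilon^2/(11L^2).$$

We claim that every anchor $p=u+\sigma z$ with $z\in E$ gains at least $\tau$. Suppose one does not. Since $\tau+2L\|p\|\le6Lr\sqrt n\le\eta$, Lemma 2 gives a multiplier $\lambda$ and a slope $v=\nabla B_\lambda(p)\in\Lambda_\eta(x)$. Together with Lemma 1, it yields
$$B_\lambda^p(u)\le A_\lambda(u)+\tau\le B_\lambda(u)-\bar\varepsilon r+4\beta r^2+\tau .$$
On the other hand, $b_\lambda=(1-\lambda)b_0+\lambda b_1$ is a subgradient of $B_\lambda$ at $u$. Hence
$$B_\lambda^p(u)=B_\lambda(p)-\sigma\langle v,z\rangle\ge B_\lambda(u)-\sigma\langle v-b_\lambda,z\rangle\ge B_\lambda(u)-\sigma(\omega+\bar\varepsilon).$$
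Since $\bar\varepsilon r=\sigma(\omega+3\bar\varepsilon)$, these inequalities imply $\sigma\bar\varepsilon\le4\beta r^2$. This contradicts $r\le\bar\varepsilon/(5\beta R)$ and proves the claim.

By (F2), the anchor $\sigma Z$ gains at least $\tau$ with probability at least
$$\pi=\frac{\bar\varepsilon^2}{11L^2}\exp\Big(-H-\tfrac12(1+\varepsilon/L)^2R^2\Big).$$
The total decrease of $\Phi_t$ within a round is at most $M$. So the expected number of indices $k\le K$ with $\mathcal S_t(z^k)>\varepsilon$ is at most $M/(\tau\pi)=\mathsf C$. This proves the probability bound.

Finally, $\Phi_{t+1}-\Phi_t$ is $(2L/w)$-Lipschitz, so $\mathcal S_{t+1}\le\mathcal S_t+2L/w$. The regret bound follows, using $\mathcal S_t\le L$ and $\mathcal S_1\le L/w$. ∎

We next give conditions that imply Assumption 3. At a point $x$, let $\mathcal A$ be the closed convex hull of all subgradients of $A_i-\frac\beta2\|\cdot\|^2$, for $i=0,1$. Let $\mathcal B$ be the closed convex hull of all subgradients of $B_0$ and $B_1$.

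**Proposition 1.** Under Assumption 1,
$$\Lambda_\eta(x)\subseteq\mathcal B\cap\big(\mathcal A+\sqrt{2\beta\eta}\,\mathbb B\big).$$
Moreover, Assumption 3 holds in each of the following cases.

(i) Each $g_t$ and $\psi$ depends on at most $k$ of its arguments. Take $\eta=\infty$, $\omega=4L\sqrt k$ and $H=\log2$.

(ii) Each $f_t$ and $\phi$ depends on at most $k$ of its arguments. Take $\eta=\bar\varepsilon^2/(2\beta n)$, $\omega=4L\sqrt k+2\bar\varepsilon$ and $H=\log 2$.

(iii) For every $t$ and $x$, there are subspaces $U\supseteq\mathcal A$ and $V\supseteq\mathcal B$ with $\dim(U\cap V)\le k$ and
$$\operatorname{dist}(v,U\cap V)\le\Gamma\operatorname{dist}(v,U)\quad\text{for all }v\in V,$$
where $\Gamma\ge1$. Take $\eta=\bar\varepsilon^2/(8\beta n\Gamma^2)$, $\omega=(1+\sqrt k)\bar\varepsilon$ and $H=1+k\log(3L/\bar\varepsilon)$.

In cases (i) and (ii), the exponential factor in $\mathsf C$ is $\exp(O(1+kL^2/\bar\varepsilon^2))$, whatever the window length. In case (i), $\mathsf C$ is also independent of $n$.

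In case (iii), $\mathsf C$ is polynomial in all parameters for fixed $k$. Taking $\varepsilon=L/w$ then gives local regret $O(L^2T/w^2)$ with polynomially many convex programs per round. This covers parts that are both non-smooth in many directions, provided those directions are transversal. With $V=\mathbb R^n$, it also covers offline problems in which $f$ and $\phi$ have boundedly many arguments, while $g$ and $\psi$ are arbitrary Lipschitz convex functions.

### 3.4 The optimal exponent and minimax regret

Let $\mathcal G(W)$ be the class of normalized problems, in all dimensions, with $\operatorname{gw}(\Lambda_\infty(x))\le W$ for all $t$ and $x$. Consider learners that make at most $K$ calls per round. Let $\varrho(w,K)$ be the upper limit, as $T\to\infty$, of the minimax value of $\mathbb E\,\mathsf{Regret}_T/T$ on this class.

**Theorem 3.** Fix $W>0$.

(i) As $\varepsilon\to0$,
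$$\log\operatorname{Comp}_\varepsilon(\mathcal G(W))=(1+o(1))\frac{W^2}{2\varepsilon^2}.$$

(ii) As $K\to\infty$, uniformly in $w$,
$$\max\Big\{\frac1{96w^2},\ \frac{(1-o(1))W^2}{2\log(Kw)}\Big\}\le\varrho(w,K)\le\Big(\frac{(1+o(1))W}{\sqrt{2\log K}}+\frac6w\Big)^2 .$$

Algorithm 1 attains both upper bounds.

*Proof of Part (i).* By Markov's inequality, Assumption 3 holds with $\eta=\infty$, $\omega=W+\varepsilon$ and $e^H=1+W/\varepsilon$. Then $\log\mathsf C=(1+o(1))W^2/(2\varepsilon^2)$. One round with $\lceil2\mathsf C\rceil$ iterations gives the upper bound.

For the lower bound, put $a=(1+\varepsilon)\varepsilon$ and $\nu=(W/a-1)/\sqrt n$. Take $n$ so large that $a(1-2\nu)>\varepsilon$. Draw $e$ uniformly from the unit sphere, and define
$$f(x)=2a\min_{0\le\alpha\le1}\{\nu\alpha+\|x-\alpha e\|\},\qquad g(x)=a\max\{\langle e,x\rangle,\nu\|x\|\}.$$
Both functions are convex, and $f-g\ge-a$. The gradients of $g$ have width at most $a(1+\nu\sqrt n)=W$. So the instance lies in $\mathcal G(W)$ for small ε.

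Let $x\ne e$, and let $\alpha$ attain the minimum in $f(x)$. If $x\ne\alpha e$, moving toward $\alpha e$ lowers $f-g$ at rate at least $a$. If $x=\alpha e$, moving along $e$ lowers it at rate at least $a(1-2\nu)$. A successful output must therefore lie within $\frac18$ of $e$. In particular, it satisfies $\langle e,x\rangle>\nu\|x\|$.

Run the algorithm with $2a\|\cdot\|$ and $a\nu\|\cdot\|$ in place of $f$ and $g$. Consider an answer with point $y$ and subgradient $v$.

- It is valid for $g$ if $\langle e,y\rangle\le\nu\|y\|$, because $g\ge a\nu\|\cdot\|$ with equality at $y$.
- It is valid for $f$ if $\langle e,v\rangle\le\nu\|v\|$, because then $\langle v,\cdot\rangle\le f\le2a\|\cdot\|$ with equality at $y$.

By (F3), an algorithm making $Q$ calls succeeds with probability at most
$$(Q+1)(1-\nu^2)^{(n-1)/2}\le(Q+1)\exp\Big(-(1-o(1))\frac{W^2}{2\varepsilon^2}\Big).\tag{4}$$
This proves Part (i). ∎

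*Proof of Part (ii).* For the upper bound, fix $\xi>0$ and take $\varepsilon=(1+\xi)W/\sqrt{2\log K}$. The budget allows $\Omega(K)$ iterations per round, and $\mathsf C/K=K^{-\Omega(1)}=o(\varepsilon^2)$. Apply Theorem 2 and let $\xi\to0$.

For the logarithmic lower bound, take
$$J=\lceil\log(Kw)\rceil,\qquad \varepsilon^2=\frac{(1-\xi)W^2}{2\log(Kw)}.$$
Split time into blocks of $Jw$ rounds. Throughout each block, present a fresh instance from Part (i), and reveal all earlier instances for free. A call on a window that meets two blocks is then a call on the new instance, with the old one absorbed into $\Psi$.

In the last $(J-1)w$ rounds of a block, $\Phi_t$ equals the new instance. The learner has made at most $KJw$ calls on it. By (4), each such round has $\mathcal S_t(x_t)>\varepsilon$ with probability $1-o(1)$. Letting $\xi\to0$ gives the bound.

For the remaining bound, we adapt the cancelling pairs of Hazan et al. (2017). Take $n=1$ and $g_t=0$. For odd $t$, let $\ell_t(x)=\cos(x+\alpha_t)$ with a fresh uniform phase, and let $\ell_{t+1}=-\ell_t$. At odd times $w\Phi_t=\ell_t+\ell$, where $\ell$ is zero or one earlier loss. Hence
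$$w\,\mathcal S_t(x_t)\ge|\sin(x_t+\alpha_t)-\ell'(x_t)|-2\delta .$$
Given the past, the right side is at least $\frac14$ with probability at least $\frac13$. Summing over odd $t$ gives $1/(96w^2)$. ∎

## 4 Concluding remarks

For unconstrained problems, the oracle cost of approaching B-stationarity is the cost of approximating sets of critical slopes by polyhedra. Gaussian anchors give a simple method that extends to CDCS constraints and has the optimal exponent on $\mathcal G(W)$.

Three questions remain open. We do not have an exact invariant for constrained problems. We do not know when the oracle bound of Theorem 1 can be matched in running time. Finally, our oracle lower bounds use a non-differentiable $g$, so they do not settle the differentiable case.

## Appendix: Omitted proofs

### A.1 Proof of Lemma 1

(i) Let $y$ minimize $F+\varepsilon\|\cdot-x\|$ over $\mathcal X\cap(x+r\mathbb B)$. If $\|y-x\|<r$, first-order optimality gives $|\nabla F|(y)\le\varepsilon$, a contradiction. So $\|y-x\|=r$, and comparison with $x$ proves the claim.

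(ii) Take $y$ from Part (i) with $F=\Phi_t$. Without constraints, put $u=y-x$ and apply (1).

Otherwise let $h=\bar\varepsilon r$, so that $h\le\gamma r\le c_0$. Let $y'$ minimize $c+\gamma\|\cdot-y\|$ over $y+(h/\gamma)\mathbb B$. Then $c(y')\le-\gamma\|y'-y\|$.

If $y'$ is on the boundary of this ball, then $c(y')\le-h$. If it is in the interior, then $c'(y';d)\ge-\gamma$ for every unit vector $d$. Assumption 2 then gives $c(y')\le-c_0\le-h$. In both cases,
$$\Phi_t(y')-\Phi_t(x)\le-\varepsilon r+Lh/\gamma=-h .$$
Since $h/\gamma\le\varepsilon r/L$, the vector $u=y'-x$ has the stated norm. Now apply (1). ∎

### A.2 Proof of Lemma 3

Call a finite set *separated* if each of its points is at distance more than $\xi$ from the convex hull of the others. Let $m$ be the largest size of a separated subset $Y$ of $C$. A volume comparison gives $m\le(1+2/\xi)^n$.

Apply Definition 2 to the convex hull of any nonempty $Y'\subseteq Y$. The resulting polyhedron meets $Y$ exactly in $Y'$. By Sauer's lemma, half-spaces cut out at most $(m+1)^{n+1}$ subsets of $Y$, including the empty set. Thus
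$$2^m\le(m+1)^{(n+1)\mathsf N(C,\xi)},\qquad\text{so}\qquad m\le\operatorname{poly}(n,1/\xi)\,\mathsf N(C,\xi).$$

We now use a sampling argument in the style of Clarkson (1995). Evaluating $\chi$ at $v$ gives an $r$-Lipschitz affine minorant $a_v\le\chi$ with $a_v(v)=\chi(v)$. Call $v$ *low* if $\chi(v)\le s+4\tau$, and *high* otherwise. A set of evaluated points *settles* $y$ if either

- $y$ is within $\xi$ of the convex hull of its low points, or
- $a_v(y)>s+3\tau$ for one of its points $v$.

Start with a $\xi$-net of $C$ of size at most $(1+2/\xi)^n$. In each phase, evaluate $\chi$ at $4m$ independent uniform draws from the unsettled net points.

To analyze a phase, consider $4m+1$ such draws. Call a draw *exceptional* if the other $4m$ do not settle it. The low exceptional draws form a separated set by definition. So do the high ones: for two of them, $v$ and $y$, we have $a_v(v)>s+4\tau$ and $a_v(y)\le s+3\tau$, while $\tau=\xi r$.

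Hence at most $2m$ draws are exceptional. By symmetry, the last draw is exceptional with probability below $\frac12$. Each phase therefore halves the expected number of unsettled points. The expected number of phases is $O(n\log(3/\xi))$.

Once every net point is settled, put
$$D_s=C\cap\big(\operatorname{conv}\{\text{evaluated low points}\}+2\xi\mathbb B\big).$$
Then $\chi\le s+6\tau$ on $D_s$. Conversely, let $v\in C$ have $\chi(v)\le s+2\tau$. Its nearest net point $y$ has $\chi(y)\le s+3\tau$, so $y$ was settled by the first rule. Thus $v\in D_s$. ∎

### A.3 Proof of Proposition 1

The inclusion $\Lambda_\eta(x)\subseteq\mathcal B$ is immediate. Since $A_\lambda(0)\le0$, we have $A_\lambda\le h_{\mathcal A}+\frac\beta2\|\cdot\|^2$. So every critical slope $v$ satisfies
$$\eta\ge\sup_d\Big\{\langle v,d\rangle-h_{\mathcal A}(d)-\tfrac\beta2\|d\|^2\Big\}=\frac{\operatorname{dist}(v,\mathcal A)^2}{2\beta}.$$

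(i) Let $J_j$ consist of the rows of $J\theta_j(x)$ on which $g_j$ depends. Every subgradient $v$ of $B_0$ satisfies
$$|\langle v,Z\rangle|\le\tfrac1w\textstyle\sum_jL_g\|J_jZ\| .$$
The right side has mean at most $L\sqrt k$. The same bound holds for $B_1$, so $\operatorname{gw}(\mathcal B)\le2L\sqrt k$. Apply Markov's inequality with $v_0=0$.

(ii) The same argument gives $\operatorname{gw}(\mathcal A)\le2L\sqrt k$. The added ball contributes at most $\sqrt{2\beta\eta n}=\bar\varepsilon$ to the width. Apply Markov's inequality again.

(iii) Every critical slope has norm at most $L$ and lies within $\bar\varepsilon/(2\sqrt n)$ of $U\cap V$. Fix an orthonormal basis of $U\cap V$. Suppose that $\|Z\|\le2\sqrt n$ and that every coordinate of $Z$ in this basis has absolute value at most $\bar\varepsilon/L$. Then $|\langle v,Z\rangle|\le(1+\sqrt k)\bar\varepsilon$ for every critical slope $v$. By (F1), this event has probability at least $\frac34(\bar\varepsilon/(3L))^k\ge e^{-H}$. ∎
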